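# A sharp forcing threshold for inexact Newton methods with Majorize-Minimize linesearch on entropic barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Lipschitz gradient assumption, the Majorize-Minimize linesearch of Chouzenoux, Moussaoui and Idier gives convergent descent algorithms for any number $J$ of sub-iterations. That assumption can fail for entropic barriers, and we ask whether a more accurate linesearch can then destroy convergence. It can. We consider a smooth convex term plus the entropy of finitely many affine slacks, with bounded level sets and uniformly positive Hessian on them. The directions are inexact Newton directions with forcing term $\eta$ that do not increase the quadratic model. We prove linear convergence from every feasible point when $\kappa\eta(J+1)<1$, where $\kappa$ depends only on the constraint matrix and the norm. On the positive orthant with equal weights and the maximum norm, $\kappa=1$, and $1/(J+1)$ is the exact dimension-independent threshold. We also give a strongly convex criterion in seven variables on which the Jacobi-preconditioned truncated Newton method converges to a nonoptimal point from an open set. This happens whenever $\eta^2(J+1)>15/2$, and for every $\eta\in(0,1)$ with exact linesearch. Preconditioners that retain the barrier Hessian remove the restriction on $J$ and $\eta<1$, under a boundedness condition. All results are in exact arithmetic.

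## 1. Introduction

Maximum entropy inversion estimates a positive object $x^o\in\mathbb R^N$ from data $y=Gx^o+\epsilon$ by minimizing

$$F(x)=\tfrac12\|Gx-y\|_2^2+\lambda\sum_{n=1}^N x_n\log x_n,\qquad\lambda>0. \tag{1}$$

For large problems, a usual choice is the truncated Newton iteration

$$x_{k+1}=x_k+\alpha_kd_k. \tag{2}$$

With $g_k=\nabla F(x_k)$ and $H_k=\nabla^2F(x_k)$, the direction solves the Newton system up to a *forcing term* $\eta\in(0,1)$ [2, 3]:

$$\|H_kd_k+g_k\|\le\eta\|g_k\|. \tag{3}$$

For the stepsize, Chouzenoux, Moussaoui and Idier [1] proposed $J$ successive minimizations of a log-quadratic majorant. Their convergence theorem for this Majorize-Minimize (MM) linesearch holds for every $J\ge1$, provided that $\nabla F$ is Lipschitz near the initial level set. The entropy is finite on the boundary of its domain, so the level set may reach points where the gradient blows up. They point out this difficulty in [1, Sec. 4.2.2] and leave it open.

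The algorithm thus has two accuracy parameters, $\eta$ for the direction and $J$ for the stepsize. *Can they be chosen independently?* One would expect extra linesearch iterations to cost time at worst. We show that they can cause *jamming*, by which we mean convergence of $\{x_k\}$ to a boundary point although the minimizer is interior.

The mechanism is easy to describe for (1) and the maximum norm. Call $-\log x_n$ the depth of the $n$th component, and let $L$ be the largest depth. Test (3) does not determine the sign of the direction on components of depth below about $\eta L$. If such a component moves towards zero, $J$ MM iterations can multiply its depth by about $J+1$, and by no more. The largest depth can therefore keep growing when $\eta(J+1)>1$. Table 1 summarizes the results.

| Criterion | Directions | Parameters | Outcome |
|---|---|---|---|
| Entropic, any polyhedron | All admissible ones | $\kappa\eta(J+1)<1$ | Linear convergence (Theorem 1) |
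| Entropic, any polyhedron | Conjugate gradient, preconditioner (15) | Any $\eta$, any $J\le\infty$ | Linear convergence (Theorem 2) |
| Entropic, orthant, large $N$ | Some admissible ones, maximum norm | $\eta(J+1)>1$ | Jamming (Theorem 3) |
| Hyperbolic, orthant, $N=3$ | Some admissible ones | Any $\eta$, any $J\le\infty$ | Jamming (Theorem 3) |
| Entropic, $N=7$ | Conjugate gradient, Jacobi preconditioner, Euclidean norm | $\eta^2(J+1)>15/2$ | Jamming from an open set (Theorem 4) |

Table 1. The convergence results require Assumption 1, and the jamming results concern explicit criteria. Admissible directions are defined in Section 2.3, and $J=\infty$ denotes exact linesearch.

Section 2 describes the algorithm and discusses earlier work. Section 3 establishes convergence, and Section 4 presents the failures. The longer proofs are in the appendices.

## 2. Inexact Newton methods for entropic barriers

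### 2.1. Formulation of the criterion

Let $C$ be an $I\times N$ matrix with nonzero rows $c_i^T$, and let $u(x)=Cx+\rho$ be the vector of slacks. On the nonempty set $\mathcal C=\{x\mid u(x)>0\}$, we consider

$$F(x)=P(x)+\sum_{i=1}^I\psi(u_i(x)),\qquad\psi(u)=u\log u-u. \tag{4}$$

Since $\lambda u\log u-\psi(\lambda u)$ is linear in $u$, positive weights can be absorbed into $C$, $\rho$ and $P$ without changing the algorithm. Thus (4) covers the Shannon, cross and Fermi-Dirac entropies. No linear independence of the constraints is required.

**Assumption 1.** *$P$ is convex and twice continuously differentiable on $\mathbb R^N$, the matrix $\nabla^2P+C^TC$ is positive definite on $\overline{\mathcal C}$, and $F$ has bounded level sets. Moreover, there are symmetric matrices $A(x)$, bounded on bounded sets, such that for all $x$ and $e$,*

$$P(x+e)\le P(x)+\nabla P(x)^Te+\tfrac12e^TA(x)e.$$

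Criterion (1) satisfies Assumption 1 with $A=G^TG$. We write $U=\mathrm{Diag}(u)$ and introduce the depths and their maximum:

$$\ell_i=-\log u_i,\qquad L=\max(2,\ell_1,\dots,\ell_I).$$

The gradient and the Hessian are

$$g=\nabla P-C^T\ell,\qquad H=\nabla^2P+C^TU^{-1}C. \tag{5}$$

The slacks are bounded above on the convex set $\mathcal L_0=\{x\in\mathcal C\mid F(x)\le F(x_0)\}$. Hence $H\succeq\mu\,\mathrm{Id}$ on $\mathcal L_0$ for some $\mu>0$. Since $\dot\psi(0^+)=-\infty$, the unique minimizer $x^*$ of $F$ over $\overline{\mathcal C}$ lies in $\mathcal C$.

### 2.2. Determination of the stepsize

Let $d$ be a descent direction at $x\in\mathcal C$, and put

$$f(\alpha)=F(x+\alpha d),\qquad\Gamma=-g^Td,\qquad\delta=Cd,\qquad z=U^{-1}\delta.$$

The boundary is met at $\alpha_+=\min_{z_i<0}1/|z_i|$, which may be infinite. Starting from $\alpha^0=0$, the linesearch of [1] takes $\alpha^{j+1}$ as the minimizer of a function $h(\cdot,\alpha^j)$. For $0\le t<\alpha_+-\alpha^j$, this function can be written

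$$h(\alpha^j+t,\alpha^j)=f(\alpha^j)+t\dot f(\alpha^j)+\tfrac12m^jt^2+Z^j\int_0^t\frac{s\,ds}{1-s/(\alpha_+-\alpha^j)}, \tag{6}$$

where $u^j=u+\alpha^j\delta$ and

$$m^j=d^TA(x+\alpha^jd)d+\sum_{\delta_i>0}\delta_i^2\ddot\psi(u_i^j),\qquad Z^j=\sum_{\delta_i<0}\delta_i^2\ddot\psi(u_i^j).$$

For $t<0$, the same construction is applied along $-d$.

By [1, Theorem 1], $h(\cdot,\alpha^j)\ge f$ on the feasible interval whenever $-2\ddot\psi(u)/u\le\dddot\psi(u)\le0$ for all $u>0$. This covers the entropy and the hyperbolic barriers $-u^r/r$, $0<r<1$. The theorem is stated for positive definite $A$; our case follows by using $A+\varepsilon\,\mathrm{Id}$ and letting $\varepsilon\to0$.

It follows that $f(\alpha^j)$ is nonincreasing and, by convexity, that $\alpha^j>0$ for $j\ge1$. When $\dot f(\alpha^j)\le0$, the increment $t=\alpha^{j+1}-\alpha^j$ is nonnegative and solves

$$-\dot f(\alpha^j)=m^jt+\frac{Z^jt}{1-t/(\alpha_+-\alpha^j)}. \tag{7}$$

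Otherwise the increment is negative. The stepsize is $\alpha=\alpha^J$, and $J=\infty$ stands for exact minimization of $f$. Primes denote quantities at the new point $x'=x+\alpha d$.

### 2.3. Determination of the direction

Fix any norm $\|\cdot\|$ on $\mathbb R^N$. A direction is *admissible* if it satisfies (3) and

$$g_k^Td_k+\tfrac12d_k^TH_kd_k\le0. \tag{8}$$

It is then a descent direction unless $g_k=0$, in which case the algorithm stops.

The main example is the preconditioned conjugate gradient (PCG) method, started from zero and stopped by (3). We use the following standard facts [4]. For a positive definite preconditioner $M\approx H^{-1}$, the $j$th iterate, $j\le N$, satisfies

$$d=-\pi_j(MH)Mg,\qquad Hd+g=\phi_j(HM)g,\qquad\phi_j(t)=1-t\pi_j(t). \tag{9}$$

The polynomial $\phi_j$ has degree $j$ and is determined by

$$g^TM(HM)^m\phi_j(HM)g=0,\qquad0\le m<j. \tag{10}$$

Its roots lie between the extreme eigenvalues of $MH$. Finally,

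$$g^Td+d^THd=0, \tag{11}$$

which implies (8).

### 2.4. Earlier results

If the level set stays away from the boundary, admissible directions are gradient related, and the analysis of [1] needs no relation between $\eta$ and $J$.

Other approaches avoid the boundary by changing the method. Eisenstat and Walker [5] use the residual norm as a merit function, which here keeps $\nabla F$ bounded. For entropic least squares, Barnfield, Burke, Friedlander and Hoheisel [6] apply this type of globalization to a dual system, and obtain linear convergence for forcing terms bounded away from one. For the logarithmic barrier, O'Neill and Wright [7] add an absolute maximum-norm test on a scaled residual; Theorem 2(i) uses a similar safeguard. These results do not cover the primal iteration (2)–(3) with a linesearch on an entropic criterion.

Several kinds of false convergence are known. Thompson [8] constructed an example in which conjugate descent methods with exact linesearch approach a point of infinite gradient. The failures of Newton's method in [9, 10] involve singular Hessians or Jacobians, whereas our criteria are strongly convex. The closest analogy is affine scaling for linear programming, which converges with steps up to $2/3$ of the way to the boundary [11] and can fail with the fraction $0.999$ [12]. We know of no earlier threshold linking the forcing term to the number of linesearch iterations.

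## 3. Convergence analysis

Assumption 1 holds throughout this section. The letter $K$ denotes positive constants that may change from line to line. They may depend on the problem, $x_0$ and the parameters of the algorithm, but not on the current point or direction.

### 3.1. Properties of the stepsize

**Property 1.** *For $x\in\mathcal L_0$, we have $g^TH^{-1}g\le K$. If $d\ne0$ satisfies (8), then $\|d\|\le K$ and, for $1\le J\le\infty$,*

$$F(x)-F(x')\ge K^{-1}\min(1,\alpha_+)\,\|d\|^2.$$

The next property limits how close to the boundary one linesearch can go.

**Property 2.** *Let $d$ be a descent direction at $x\in\mathcal L_0$. For every $i$,*

$$\ell_i'\le\begin{cases}(J+1)\max(\ell_i,0)+K\log L&\text{if }J<\infty,\\ Ke^{\ell_i}&\text{if }J=\infty.\end{cases}$$

*Proofs.* See Appendix A. □

### 3.2. Properties of the direction

The constraints enter through two constants:

$$\begin{aligned}\sigma&=\min\big\{\|C^Tv\|\ \big|\ \|v\|_\infty=1,\ (c_i)_{v_i\ne0}\text{ linearly independent}\big\},\\ \kappa&=\sigma^{-1}\max_{v\in[0,1]^I}\|C^Tv\|.\end{aligned} \tag{12}$$

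We have $\sigma>0$ and $\kappa\ge1$. For $C=\lambda\,\mathrm{Id}$ and the norm $\|\cdot\|_p$, we get $\kappa=N^{1/p}$.

**Property 3.** *For all $x\in\mathcal L_0$ and $d\in\mathbb R^N$,*

$$\|z-\ell\|_\infty\le\sigma^{-1}\|Hd+g\|+K(1+\|d\|). \tag{13}$$

*Proof.* See Appendix B. □

In particular, the exact Newton direction increases every sufficiently small slack, even near a degenerate face. Only the residual can reverse this.

### 3.3. A joint condition on the two accuracies

**Theorem 1.** *Under Assumption 1, let the directions be admissible, let $J$ be finite, and suppose that*

$$\kappa\,\eta\,(J+1)<1.$$

*Then, for every $x_0\in\mathcal C$, the iterates stay in a compact subset of $\mathcal C$ and converge R-linearly to $x^*$.*

*Proof.* The depths are bounded below on $\mathcal L_0$, so (5) and (12) give $\|g_k\|\le\sigma\kappa L_k+K$. By (3) and Properties 1 and 3,

$$z_{k,i}\ge\ell_{k,i}-\kappa\eta L_k-K.$$

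If $\ell_{k,i}\ge\kappa\eta L_k+K$, the $i$th depth therefore does not increase. To the other depths we apply Property 2. With $\theta=\kappa\eta(J+1)<1$, we obtain

$$L_{k+1}\le\max(L_k,\ \theta L_k+K\log L_k). \tag{14}$$

Choose $\bar L\ge L_0$ such that $\theta\bar L+K\log\bar L\le\bar L$. By induction, $L_k\le\bar L$ for all $k$, which proves the first claim.

Consequently $H_k$ is bounded. Since $d_k$ is bounded, $\alpha_+$ is bounded away from zero. Test (3) gives $(1-\eta)\|g_k\|\le\|H_kd_k\|\le K\|d_k\|$, so Property 1 yields

$$F(x_k)-F(x_{k+1})\ge K^{-1}\|g_k\|_2^2.$$

Strong convexity on $\mathcal L_0$ gives $\|g_k\|_2^2\ge2\mu(F(x_k)-F(x^*))$. Hence $F(x_k)-F(x^*)$ decreases geometrically, and it is at least $\frac\mu2\|x_k-x^*\|_2^2$. □

### 3.4. Directions that allow any number of sub-iterations

**Theorem 2.** *Under Assumption 1, let $\eta\in(0,1)$ and $1\le J\le\infty$ be arbitrary, and let the directions be admissible. The conclusion of Theorem 1 holds in each of the following cases.*

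*(i) The residuals $H_kd_k+g_k$ are bounded.*

*(ii) Each $d_k$ is a PCG iterate for a positive definite preconditioner*

$$M_k=(E_k+C^TU_k^{-1}C)^{-1}, \tag{15}$$

*where $E_k$ is symmetric and the sequences $\{E_k\}$ and $\{M_k\}$ are bounded.*

*Proof.* See Appendix C. □

Case (i) is obtained by replacing the right-hand side of (3) with $\eta\min(1,\|g_k\|)$.

Case (ii) includes the Jacobi preconditioner on an orthant or a box. It also includes the truncated singular value preconditioner of [1, Eq. (49)]. The maximum entropy algorithm of [1, Sec. 4.2], with its inner iterations stopped by (3), thus converges from every positive point without the Lipschitz assumption.

## 4. Examples of jamming

The examples rely on the fact that Property 2 is essentially attained when a single slack blocks the step. In the next lemma, $\psi$ may also be hyperbolic. Define

$$\gamma=\begin{cases}J+1&\text{for the entropy and }J<\infty,\\ \sum_{j=0}^Jr^j&\text{for }\psi(u)=-u^r/r\text{ and }J\le\infty.\end{cases}$$

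**Lemma 1.** *Let $P$ be a convex quadratic, let $A=\nabla^2P$, and let $d$ satisfy (11). Suppose that exactly one index $b$ has $\delta_b<0$, and that*

$$K_0^{-1}\le\Gamma\le K_0,\qquad4\le-z_b\le K_0\ell_b.$$

*Then, as $\ell_b\to\infty$,*

$$\ell_b'=\gamma\ell_b+O(\log\ell_b) \tag{16}$$

*whenever $\gamma$ is defined. For the entropy and $J=\infty$,*

$$\log\ell_b'=\ell_b+O(\log\ell_b). \tag{17}$$

*The estimates are uniform for fixed $K_0$, $J$ and $r$.*

*Proof.* See Appendix D. □

### 4.1. Sharpness of the threshold

On the positive orthant, with $A=\mathrm{Id}$, consider

$$F(x)=\tfrac12\|x\|_2^2+\sum_{i=1}^N\psi(x_i). \tag{18}$$

**Theorem 3.** *Use the norm $\|\cdot\|_p$ in (3), with $1\le p\le\infty$, and let $\eta\in(0,1)$. In each of the following cases, there are a starting point and directions satisfying (3) and (11) for which the iteration jams on (18).*

*(a) $\psi$ is the entropy, $J<\infty$, $N\ge3$, and*

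$$\eta>\eta_*:=\big\|(1,q,\dots,q^{N-2})\big\|_p^{-1},\qquad q=(J+1)^{1/(N-1)}.$$

*(b) $\psi$ is the entropy, $J=\infty$ and $N=3$.*

*(c) $\psi(u)=-u^r/r$ with $0<r<1$, $1\le J\le\infty$ and $N=3$. In this case the relative residuals even tend to zero.*

*Proof.* See Appendix E. □

Let $\eta_p(J,N)$ be the supremum of the forcing terms for which all admissible sequences converge to $x^*$, for all criteria (4) satisfying Assumption 1 with $u(x)=x$. Theorems 1 and 3(a) give the following bounds.

**Corollary 1.** *For $N\ge3$ and finite $J$,*

$$\frac1{J+1}\le\eta_\infty(J,N)\le\frac{(J+1)^{1/(N-1)}}{J+1},$$

$$\frac1{(J+1)\sqrt N}\le\eta_2(J,N)\le\sqrt{\frac{(J+1)^{2/(N-1)}-1}{J(J+2)}}.$$

*In particular, $\inf_N\eta_\infty(J,N)=1/(J+1)$, and $\eta_2(J,N)$ has exact order $N^{-1/2}$ for fixed $J$.*

For $J=1$ and large $N$, the Euclidean threshold lies between $0.5/\sqrt N$ and about $0.68/\sqrt N$. No Euclidean forcing term guarantees convergence for all admissible directions in all dimensions.

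### 4.2. Failure of a standard truncated Newton algorithm

The directions in Theorem 3 are chosen adversarially. We now show that an ordinary solver can produce the same behavior.

*4.2.1. Objective function.* Let

$$V=\frac12\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad Q=V\,\mathrm{Diag}\big(\tfrac14,\tfrac12,2,\tfrac54\big)V^T.$$

The matrix $V$ is orthogonal, and $Q$ has unit diagonal. For $x=(s,\xi)\in\mathbb R^4\times\mathbb R^3$ and the entropy $\psi$, define

$$F(x)=\tfrac12s^TQs+\tfrac12\|\xi\|_2^2+\psi(\xi_1)+\psi(\xi_2+\xi_3). \tag{19}$$

This criterion is strongly convex and satisfies Assumption 1 with $A=\nabla^2P$.

*4.2.2. Optimization strategy.* The direction is computed by PCG from zero. The preconditioner is the inverse of the diagonal of $H_k$, and PCG stops at the first iterate that satisfies (3) in the Euclidean norm. The stepsize is that of Section 2.2.

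*4.2.3. Results and discussion.*

**Theorem 4.** *Apply this algorithm to (19), with $\eta\in(0,1)$.*

*(a) If $\sqrt3\,\eta(J+1)<1$, it converges to the minimizer from every feasible point.*

*(b) If $\eta^2(J+1)>15/2$, or if $J=\infty$, it jams from a nonempty open set of starting points.*

*Proof.* Here $\sigma=1$ and $\kappa=\sqrt3$, so (a) follows from Theorem 1. For (b), see Appendix F. □

For example, take $\eta=1/4$. With $J=1$, the algorithm always converges to the minimizer. With any $J\ge120$, or with exact linesearch, it fails on an open set. The Jacobi preconditioner escapes Theorem 2 here because one slack involves two variables.

**Remark 1.** Along the failing sequences constructed in the proof, $\|g_k\|\ge1$. The adaptive rule $\eta_k=\min(\eta,\|g_k\|^{1/2})$ therefore gives the same iterates. The strong Wolfe conditions do not prevent the failure either: the exact steps satisfy them with any sufficient decrease constant up to $3/4$, by (D.3).

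## 5. Conclusion

For entropic barriers, the forcing term and the number of MM sub-iterations cannot in general be chosen independently. On the orthant with equal weights and the maximum norm, the dimension-independent threshold is $\eta(J+1)=1$. The choice $J=1$, which was the fastest in the experiments of [1], thus also has the largest threshold. A bounded residual, or a preconditioner of the form (15), removes the coupling.

We have not decided the equality case, nor closed the gap between the two conditions of Theorem 4. We report no numerical experiments. In floating-point arithmetic, the slacks of the failing sequences would soon underflow.

## Appendix A. Proofs of Properties 1 and 2

### A.1. Proof of Property 1

The quantities $u_i\ell_i^2$ are bounded on $\mathcal L_0$. By (5) and the Cauchy-Schwarz inequality, for every $e$,

$$|g^Te|\le K\|e\|+\Big(\sum_iu_i\ell_i^2\Big)^{1/2}\Big(\sum_i\frac{(c_i^Te)^2}{u_i}\Big)^{1/2}\le K(e^THe)^{1/2}.$$

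This bounds $g^TH^{-1}g$. With (8), it also gives $d^THd\le2\Gamma\le K(d^THd)^{1/2}$, so $d$ is bounded.

Since $A$ is bounded and $H\succeq\mu\,\mathrm{Id}$, we have $m^0+Z^0\le Kd^THd\le K_1\Gamma$ for a constant $K_1$. Put $t=\min(\alpha_+/2,1/(2K_1))$. Then (6) gives

$$h(t,0)\le f(0)-\Gamma t+K_1\Gamma t^2\le f(0)-\tfrac12\Gamma t.$$

The result follows from $F(x')\le f(\alpha^1)\le h(t,0)$ and $\Gamma\ge\frac\mu2\|d\|_2^2$.

### A.2. Proof of Property 2

If $u_i'\ge u_i/2$, then $\ell_i'\le\ell_i+\log2\le2e^{\ell_i}$, and both bounds hold. Suppose that $u_i'<u_i/2$. Then $\delta_i<0$ and $\alpha|\delta_i|>u_i/2$.

Let $J$ be finite. Since $\mathcal L_0$ is bounded and $\|g\|\le KL$,

$$\frac{\Gamma}{|\delta_i|}\le\frac{2\alpha\Gamma}{u_i}=\frac{2|g^T(x'-x)|}{u_i}\le KLe^{\ell_i}.$$

Consider a sub-iteration with increment $t\ge0$. From $\alpha_+-\alpha^j\le u_i^j/|\delta_i|$, we get

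$$1-\frac{t}{\alpha_+-\alpha^j}\le\frac{u_i^{j+1}}{u_i^j}.$$

Moreover, $Z^j\ge\delta_i^2/u_i^j$, and $-\dot f(\alpha^j)\le\Gamma$ by convexity. Hence (7) implies

$$\Gamma\ge\frac{\delta_i^2t}{u_i^{j+1}}=|\delta_i|\Big(\frac{u_i^j}{u_i^{j+1}}-1\Big).$$

A sub-iteration with $t<0$ increases this slack. Therefore

$$\ell_i'\le\ell_i+J\log(1+KLe^{\ell_i}),$$

which gives the first bound.

For $J=\infty$, the equation $\alpha\dot f(\alpha)=0$ reads

$$\sum_{m=1}^I(u_m'-u_m)\log u_m'=-\nabla P(x')^T(x'-x).$$

The right-hand side is bounded. Each term on the left is bounded below, because $u_m'\log u_m'\ge-1$ and all slacks are bounded above. Each term is therefore bounded above as well. If $\ell_i'>0$, the $i$th term is at least $u_i\ell_i'/2$, so $\ell_i'\le K/u_i$.

## Appendix B. Proof of Property 3

### B.1. Approximation of the depth vector

We first construct $w\in\mathbb R^N$ such that

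$$\|U^{-1}Cw-\ell\|_\infty\le K. \tag{B.1}$$

For an index set $S$, the subvector $u_S$ lies in $\rho_S+\mathrm{range}(C_S)$. This affine space either equals $\mathrm{range}(C_S)$ or is at a positive distance from zero. There are finitely many sets $S$, so for some $t_0\ge0$,

$$\|u_S\|_\infty\le e^{-t_0}\quad\Longrightarrow\quad u_S\in\mathrm{range}(C_S).$$

For $t\ge t_0$, let $S(t)=\{i\mid\ell_i>t\}$ and $w(t)=C_{S(t)}^\dagger u_{S(t)}$, where $\dagger$ denotes the pseudoinverse. Set $w(t)=0$ if $S(t)$ is empty. Then $\|w(t)\|\le Ke^{-t}$, and $c_i^Tw(t)=u_i$ whenever $t<\ell_i$.

Let $w=\int_{t_0}^\infty w(t)\,dt$ and $t_i=\max(\ell_i,t_0)$. We obtain

$$\frac{c_i^Tw}{u_i}=t_i-t_0+e^{\ell_i}\int_{t_i}^\infty c_i^Tw(t)\,dt.$$

The last term is bounded. So is $t_i-t_0-\ell_i$, because $\ell_i$ is bounded below. This proves (B.1).

### B.2. A bound independent of the slacks

For every vector of the form $v=U^{-1}Ce$,

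$$\|v\|_\infty\le\sigma^{-1}\|C^Tv\|. \tag{B.2}$$

This is a form of the scaled pseudoinverse bound of Stewart [13] and Todd [14]. We include a proof to identify the constant.

Let $\mathcal P$ be the set of vectors $\tilde v$ such that $C^T\tilde v=C^Tv$, $\tilde v_iv_i\ge0$ for all $i$, and $\tilde v_i=0$ wherever $v_i=0$. On $\mathcal P$,

$$\sum_i|c_i^Te|\,|\tilde v_i|=e^TC^Tv.$$

Since $c_i^Te\ne0$ on the support of $v$, the polyhedron $\mathcal P$ is bounded. At a vertex, the vectors $c_i$ with $\tilde v_i\ne0$ are linearly independent, since a dependence would allow a feasible perturbation in both directions. By (12), every vertex satisfies $\|\tilde v\|_\infty\le\sigma^{-1}\|C^Tv\|$. So does $v\in\mathcal P$, by convexity.

### B.3. End of the proof

Take $v=U^{-1}C(d-w)$. By (B.1), $\|v-(z-\ell)\|_\infty\le K$. By (5),

$$C^T(z-\ell)=Hd+g-\nabla P-\nabla^2P\,d.$$

Thus $\|C^Tv\|\le\|Hd+g\|+K(1+\|d\|)$, and (B.2) gives (13).

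## Appendix C. Proof of Theorem 2

We omit the index $k$. We first show that, for some scalar $\tau$ depending on $k$,

$$\|Hd+\tau g\|\le K_2, \tag{C.1}$$

with $K_2$ independent of $k$. In case (i), take $\tau=1$.

In case (ii), the matrix $\Delta=H-M^{-1}=\nabla^2P-E$ is bounded. Hence $HM=\mathrm{Id}+\Delta M$ and its inverse $\mathrm{Id}-\Delta H^{-1}$ are bounded, and the spectrum of $HM$ lies in $[1/K,K]$. By Property 1, $g^TMg\le Kg^TH^{-1}g\le K$, so $Mg$ is bounded.

The polynomial $\phi_j$ has degree at most $N$, roots in $[1/K,K]$ and value one at zero. Its coefficients are therefore bounded. Writing $\phi_j(t)=\phi_j(1)+(t-1)\tilde\phi(t)$, we get from (9)

$$Hd+(1-\phi_j(1))g=\tilde\phi(HM)\,\Delta Mg.$$

The right-hand side is bounded, which proves (C.1).

By (3) and (C.1), $|1-\tau|\,\|g\|\le\eta\|g\|+K_2$. If $\|g\|\ge2K_2/(1-\eta)$, this gives $\tau\ge(1-\eta)/2$. Otherwise, (3) shows that (C.1) holds with $\tau=1$ and a larger constant. We may thus assume that $\tau\ge(1-\eta)/2$ for all $k$.

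Property 3, applied to the bounded vector $d/\tau$, gives $z_i/\tau\ge\ell_i-K$. Depths above $K$ do not increase. By Property 2, the others are at most $K\log L$ after the step, whether $J$ is finite or not. Hence (14) holds with $\theta=0$, and the proof ends as that of Theorem 1.

## Appendix D. Proof of Lemma 1

### D.1. The blocking slack

In this subsection, $u^j$ stands for $u_b^j$. Let $\Omega=\Gamma/|\delta_b|$. The hypotheses give

$$\log\Omega=\ell_b+O(\log\ell_b),\qquad\alpha_+=1/|z_b|\le\tfrac14.$$

Let $f_0(\alpha)=f(\alpha)-\psi(u_b+\alpha\delta_b)$. The other slacks are nondecreasing in $\alpha$, and $\ddot\psi$ is decreasing. With (11), this gives $0\le\ddot f_0\le\ddot f(0)=\Gamma$ on $[0,\alpha_+)$. Moreover, $m^j=\ddot f_0(\alpha^j)$ and

$$\dot f(\alpha)=-\Gamma+\int_0^\alpha\ddot f_0+|\delta_b|\big(\dot\psi(u^0)-\dot\psi(u^0+\alpha\delta_b)\big). \tag{D.1}$$

Thus $\dot f(\alpha^j)<0$ whenever $\dot\psi(u^0)-\dot\psi(u^j)<\frac34\Omega$. In that case (7) applies, and $0\le\int_0^{\alpha^j}\ddot f_0+m^jt\le\Gamma/4$. Dividing (7) by $|\delta_b|$, we obtain

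$$u^j\ddot\psi(u^j)\Big(\frac{u^j}{u^{j+1}}-1\Big)+\dot\psi(u^0)-\dot\psi(u^j)\in\big[\tfrac34\Omega,\Omega\big]. \tag{D.2}$$

For the exact step, (D.1) gives instead $\dot\psi(u^0)-\dot\psi(u_b')\in[\frac34\Omega,\Omega]$.

*Entropy.* Here $u\ddot\psi(u)=1$ and $\dot\psi=\log$. For finite $J$, take $\Omega$ so large that $J\log(1+\Omega)\le\Omega/4$. Induction on $j<J$ in (D.2) gives

$$\Omega/2\le u^j/u^{j+1}\le1+\Omega.$$

Hence $\ell_b'=\ell_b+J\log\Omega+O(1)$, which is (16). For $J=\infty$, we have $\ell_b'-\ell_b\in[\frac34\Omega,\Omega]$, which gives (17). Integration of (D.1) also gives

$$f(\alpha)-f(0)\le-\Gamma\alpha\big(1-\tfrac\alpha2-\tfrac1\Omega\big)\le-\tfrac34\Gamma\alpha\qquad\text{if }\Omega\ge8. \tag{D.3}$$

*Hyperbolic barrier.* Here $-\dot\psi(u)=u^{r-1}$ and $u\ddot\psi(u)=(1-r)u^{r-1}$. Put $\ell^j=-\log u^j$, and suppose inductively that $\ell^j=(1+\dots+r^j)\ell_b+O(\log\ell_b)$. Then

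$$(u^j)^{r-1}=\exp\big((1-r^{j+1})\ell_b+O(\log\ell_b)\big)=o(\Omega).$$

So (D.2) applies and gives $\ell^{j+1}=r\ell^j+\log\Omega+O(1)$, which completes the induction. The exact step satisfies $(1-r)\ell_b'=\log\Omega+O(1)$. This proves (16) in both cases.

### D.2. Two consequences

In the situation of Lemma 1, any other index with $0<z_i\le2\ell_i$ satisfies

$$0\le\ell_i-\ell_i'=\log(1+\alpha z_i)\le\log(1+\ell_i). \tag{D.4}$$

Next, consider an exact step for the entropy, and let $i$ be such an index. Let $a_b$ and $a_i$ be the depths $\ell_b$ and $\ell_i$ multiplied by fixed factors in $[1,\sqrt2]$. For fixed $\beta\ge5$ and large enough $a_b$,

$$\beta a_b\le a_i\le e^{a_b/2}\quad\Longrightarrow\quad\beta a_i'\le a_b'\le e^{a_i'/2}\ \text{ and }\ a_i'\ge4a_b. \tag{D.5}$$

Indeed, (D.4) gives $4a_b\le a_i'\le e^{a_b/2}$, and (17) gives $e^{0.7a_b}\le a_b'\le e^{2a_b}$. The condition on the left of (D.5) is thus reproduced with the two indices exchanged.

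## Appendix E. Proof of Theorem 3

### E.1. Construction of the directions

Put $n=N-1$. Consider a point with $x_N\in[1/6,1/3]$ and large depths $\ell_1,\dots,\ell_n$. Let $b$ be the index of the smallest of these depths. All asymptotic estimates refer to $\ell_b\to\infty$. Define

$$\tilde d_b=-x_b\sqrt{\ell_b},\qquad\tilde d_i=-g_i/H_{ii}\ \ (i\ne b),\qquad d=\tau\tilde d,\qquad\tau=\frac{-g^T\tilde d}{\tilde d^TH\tilde d}.$$

The first $n$ coordinates contribute $o(1)$ to the numerator and to the denominator of $\tau$. The last contributes $g_N^2/H_{NN}$ to both, and this quantity is bounded above and away from zero. Therefore $\tau=1+o(1)$, and $\Gamma$ is bounded above and away from zero.

The direction $d$ is bounded and satisfies (11). Since all $g_i$ are negative, only $x_b$ decreases. Lemma 1 applies, (D.4) holds for the other indices $i\le n$, and

$$\|x'-x\|=O(\ell_b^{-1/2}). \tag{E.1}$$

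The residual is $Hd+g=\tau(H\tilde d+g)+(1-\tau)g$, and $H\tilde d+g$ has a single nonzero entry, at $b$. For the entropy, this entry is $-(1+o(1))\ell_b$, so

$$\frac{\|Hd+g\|_p}{\|g\|_p}\le\frac{\ell_b}{\|(\ell_1,\dots,\ell_n)\|_p}+o(1). \tag{E.2}$$

For the hyperbolic barrier, the entry is $O(\sqrt{\ell_b}\,e^{(1-r)\ell_b})$, so

$$\frac{\|Hd+g\|_p}{\|g\|_p}\le O\big(\sqrt{\ell_b}\,e^{-(1-r)(L-\ell_b)}\big)+o(1). \tag{E.3}$$

### E.2. Cases (a) and (c)

Let $q=\gamma^{1/n}>1$ and $T_k=Tq^k$. Define reference depths by $\hat\ell_0=(T_0,\dots,T_{n-1})$, and obtain $\hat\ell_{k+1}$ by multiplying the smallest entry of $\hat\ell_k$ by $\gamma$. The entries of $\hat\ell_k$ are then $T_k,\dots,T_{k+n-1}$ in some order.

Fix $\varepsilon\in(0,1/12)$ with $e^{2\varepsilon}<q$ and, in case (a), $e^{2\varepsilon}\eta_*<\eta$. Start with $\ell_{0,i}=\hat\ell_{0,i}$ for $i\le n$ and $x_{0,N}=1/4$. We claim that, for large $T$ and all $k$,

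$$|\log(\ell_{k,i}/\hat\ell_{k,i})|\le\varepsilon\ \ (i\le n),\qquad|x_{k,N}-\tfrac14|\le\varepsilon. \tag{E.4}$$

While (E.4) holds, $b$ is the index of the smallest reference depth. By (16), (D.4) and (E.1), each quantity in (E.4) changes by $O(T_k^{-1/2})$ at step $k$, uniformly in $k$ and $T$. These changes sum to $O(T^{-1/2})$. The claim follows by induction once $T$ is large.

In case (a), (E.2) is at most $e^{2\varepsilon}\eta_*+o(1)$. In case (c), $L\ge qe^{-2\varepsilon}\ell_b$, so (E.3) is $o(1)$. For large $T$, test (3) therefore holds at every step. By (E.1) the iterates converge, and by (E.4) their first $n$ coordinates tend to zero.

### E.3. Case (b)

Take $\beta=5/\eta$, and start with $(\ell_1,\ell_2)=(T,\beta T)$ and $x_3=1/4$. For large $T$, we apply (D.5) inductively with $a_i=\ell_i$. The smaller depth at step $k$ is at least $4^kT$. By (E.1), the total displacement is $O(T^{-1/2})$, so $x_3$ stays in $[1/6,1/3]$. The relative residual (E.2) is at most $1/\beta+o(1)<\eta$. The iterates converge to a point with $x_1=x_2=0$.

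## Appendix F. Proof of Theorem 4(b)

### F.1. The PCG polynomials

Let $\bar x=(\bar s,0)$, where $V^TQ\bar s=(\sqrt{160},\sqrt{140},1,0)^T$. In this subsection, $o(1)$ refers to $x\to\bar x$ within $\mathcal C$.

The slacks are $u_1=\xi_1$ and $u_2=\xi_2+\xi_3$. The vectors $c_1,c_2$ are orthogonal, with $\|c_i\|_2^2=i$. The preconditioner is

$$M=\mathrm{Diag}\Big(1,1,1,1,\frac{u_1}{1+u_1},\frac{u_2}{1+u_2},\frac{u_2}{1+u_2}\Big).$$

It commutes with $H$. The matrix $HM$ is bounded and equals $Q$ on the $s$ block. For $i=1,2$,

$$Mc_i=\frac{u_i}{1+u_i}c_i,\qquad HMc_i=\frac{i+u_i}{1+u_i}c_i,\qquad c_i^Tg=u_i-i\,\ell_i. \tag{F.1}$$

The $\xi$ block contributes $O(u_1\ell_1^2+u_2\ell_2^2)=o(1)$ to each moment $g^TM(HM)^mg$. These moments therefore tend to

$$\omega_m=160\cdot4^{-m}+140\cdot2^{-m}+2^m.$$

For $j\le3$, equations (10) form a linear system for the coefficients of $\pi_j$. Its limiting matrix $(\omega_{m+m'+1})_{0\le m,m'<j}$ is positive definite. Hence $\phi_j$ tends to the orthogonal polynomial $\bar\phi_j$, normalized by $\bar\phi_j(0)=1$, for the weights $160,140,1$ at the nodes $\frac14,\frac12,2$:

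| $j$ | $\bar\phi_j(t)$ | $\bar\phi_j(1)$ | $\bar\phi_j(2)$ |
|---|---|---|---|
| 1 | $1-\frac{43}{16}t$ | $-\frac{27}{16}$ | $-\frac{35}8$ |
| 2 | $(1-t)(1-3t)$ | $0$ | $5$ |
| 3 | $(1-4t)(1-2t)(1-\frac t2)$ | $\frac32$ | $0$ |

The first row follows from $\omega_0/\omega_1=301/112$. For the second, the orthogonality relations read $30-35+5=0$ and $\frac{15}2-\frac{35}2+10=0$. The third polynomial vanishes at all three nodes.

Put $a_1=\ell_1$ and $a_2=\sqrt2\,\ell_2$. Since $g=-\ell_1c_1-\ell_2c_2+O(1)$, equations (9) and (F.1) show that the $j$th PCG iterate satisfies

$$\frac{\|Hd+g\|_2^2}{\|g\|_2^2}=\frac{\bar\phi_j(1)^2a_1^2+\bar\phi_j(2)^2a_2^2}{a_1^2+a_2^2}+o(1), \tag{F.2}$$

$$z_i=\big(1-\bar\phi_j(i)+o(1)\big)\ell_i,\qquad i=1,2. \tag{F.3}$$

For $1\le j\le3$, the direction $d$ is bounded. Also, $\Gamma=d^THd$ tends to a positive limit, because the limiting matrix above is positive definite and the limit of $\pi_j$ is nonzero.

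### F.2. The stopping index

Fix $\eta_1\in(0,\eta)$, with $\eta_1^2(J+1)>15/2$ if $J$ is finite. By (F.2) and (F.3), the following holds in a neighborhood $\mathcal V$ of $\bar x$.

* **Regime 1:** $5a_2\le\eta_1a_1$. Test (3) fails for $j=0,1$ and holds for $j=2$. Then $z_1=(1+o(1))\ell_1$ and $z_2=-(4+o(1))\ell_2$.
* **Regime 2:** $\frac32a_1\le\eta_1a_2$. Test (3) fails for $j=0,1,2$ and holds for $j=3$. Then $z_1=-(\frac12+o(1))\ell_1$ and $z_2=(1+o(1))\ell_2$.

In both regimes, the blocking index $b$ is that of the smaller of $a_1$ and $a_2$. After shrinking $\mathcal V$, Lemma 1 applies to $b$, estimate (D.4) applies to the other index, and

$$\|x'-x\|=O(1/a_b). \tag{F.4}$$

### F.3. Finite number of sub-iterations

Choose $\beta$ such that $5/\eta_1<\beta<\frac23\eta_1(J+1)$. Let $\hat a_0=(\beta T,T)$. Obtain $\hat a_{k+1}$ from $\hat a_k$ by multiplying its second entry by $J+1$ if $k$ is even, and its first entry if $k$ is odd.

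The ratio $\hat a_{k,1}/\hat a_{k,2}$ alternates between $\beta$ and $\beta/(J+1)$. These ratios lie strictly inside Regimes 1 and 2, respectively. Choose $\varepsilon>0$ so small that the conditions

$$\|x_k-\bar x\|<\varepsilon,\qquad|\log(a_{k,i}/\hat a_{k,i})|<\varepsilon\ \ (i=1,2) \tag{F.5}$$

place $x_k$ in $\mathcal V$ and in the same regime as $\hat a_k$.

Let $T_k=\min_i\hat a_{k,i}\ge T(J+1)^{\lfloor k/2\rfloor}$. While (F.5) holds, (16), (D.4) and (F.4) show that each of its three quantities changes by $O(T_k^{-1/2})$ at step $k$. For large $T$, these changes sum to less than $\varepsilon/2$.

The points $x_0$ that satisfy (F.5) with $\varepsilon/2$ in place of $\varepsilon$ form an open set, which is nonempty for large $T$. From each of them, (F.5) holds for all $k$ by induction. The iterates converge by (F.4), and both slacks tend to zero.

### F.4. Exact linesearch

Let $\beta=5/\eta_1$, and choose $\varepsilon$ so that $\mathcal V$ contains the ball of radius $\varepsilon$ around $\bar x$. For large $T$, consider the nonempty open set

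$$\|x_0-\bar x\|<\varepsilon/2,\qquad a_2>T,\qquad\beta a_2<a_1<e^{a_2/2}.$$

As long as the iterates stay in $\mathcal V$, (D.5) shows that the two regimes alternate and that $\min_ia_{k,i}\ge4^kT$. By (F.4), the total displacement is then $O(1/T)$, which is less than $\varepsilon/2$ for large $T$. By induction, the iterates never leave $\mathcal V$. They converge, and both slacks tend to zero.
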